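# Dot-Product Pooling Matches Deep Sets with Exponentially Fewer Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

DuMLP-Pin summarizes a set by summing outer products of the outputs of two or more small networks. It is therefore a Deep Sets model whose element features must have rank one. Its authors argued that this constraint costs no expressive power, but their theorems do not cover networks that act on one element at a time. We prove the claim for GELU branches, at every order. Consider multisets of at most $N$ points in $\mathbb R^p$, and one-layer branches of comparable widths that exceed a polynomial in $p$ and the logarithm of the pooled dimension. For almost all weights, the pooled tensor determines the multiset as soon as it has $2Np+1$ entries. This is exactly the threshold known for unconstrained neural sum pooling, which spends one neuron per entry. For fixed $p$ and large $N$, about $2\sqrt{2Np}$ neurons thus suffice at order two, and $O(\log^7N)$ at higher order. The saving is impossible for ReLU, and even for some analytic non-polynomial activations. The proof rests on a transcendence property of the Gaussian distribution function.

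## 1 Introduction

A global aggregation network compresses a set into one feature vector and applies a readout to it. On a compact domain, a fixed continuous aggregation supports every continuous permutation-invariant function exactly when it is injective on multisets. Amir et al. (2023) showed that injectivity holds for sums of $2Np+1$ generic neurons with any analytic non-polynomial activation.

Fei et al. (2022) proposed a cheaper aggregation, DuMLP-Pin. With element-wise activations it computes
$$\sum_{x\in X}g^{(1)}(x)\otimes\cdots\otimes g^{(n)}(x).$$
Two branches of width $\sqrt M$ produce $M$ features. Fei et al. argued that this shrinks the search space while preserving expressive power. Their decomposition theorems, however, use arbitrary equivariant maps of the whole set, chosen separately for each target. They leave open whether $M$ products of a few neurons can do the work of $M$ independent neurons.

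The usual proof of injectivity does not apply here, because it needs fresh parameters for each pooled coordinate. A dot-product block can have far fewer parameters than a pair of colliding sets has degrees of freedom.

Our contributions are the following:

- We prove that generic dot-product pooling with GELU branches is injective once its output dimension reaches $2Np+1$, at every order $n\ge2$, subject to a lower bound on the widths. For data on a semialgebraic set, $p$ in this threshold is replaced by the dimension of the set.
- We deduce that polylogarithmically many neurons give an injective sum pooling of dimension $(2+o(1))Np$. At each fixed order $n$, our neuron count is asymptotically within a factor $2^{1/n}$ of optimal.
- We show that the result depends on the activation. It fails for ReLU, and for $1/(1+t^2)$, although the latter works in Deep Sets.

All proofs are in the appendix.

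## 2 Related Work

### 2.1 Global Aggregation

PointNet (Qi et al. 2017) and Deep Sets (Zaheer et al. 2017) pool element features by a maximum and by a sum, respectively. Wagstaff et al. (2019) showed that continuous sum pooling of $N$ scalars needs $N$ features. Syed, Nambiar, and Siegel (2026) give lower bounds for vector inputs.

For upper bounds, Dym and Gortler (2022) showed that generic members of a separating family of invariants suffice once their number exceeds twice the input dimension. The finite witness theorem of Amir et al. (2023) extends this to analytic families and is the closest predecessor of our result. Both use an independent parameter vector for each feature. Sums of outer products appear earlier as bilinear pooling (Lin, RoyChowdhury, and Maji 2015).

### 2.2 Transcendence and Generic Projections

Ax (1971) bounded the algebraic relations between analytic functions and their exponentials. Bays, Kirby, and Wilkie (2010) applied his theorem to generic real parameters. Blázquez-Sanz et al. (2021) developed a general theory for differential equations. Our Lemma 1 is a statement of this type, and we prove it directly by Ax's method.

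We also need to control coincidences among generic projections of a finite set. Matoušek, Přívětivý, and Škovroň (2008) did this in the plane, using spanning subgraphs with disjoint sets of colors. Lemma 4 adapts their idea.

## 3 Injective Dot-Product Pooling

### 3.1 Problem Formulation

There are $n\ge2$ branches, of widths $c_1,\dots,c_n$. Put
$$m=\sum_jc_j,\qquad M=\prod_jc_j,\qquad c=\min_jc_j,\qquad \ell=\lceil\log_2M\rceil .$$
Each of the $m$ neurons $i$ has parameters $(a_i,b_i)\in\mathbb R^p\times\mathbb R$, and $\Theta$ lists all these parameters. A *cell* $\alpha=(\alpha_1,\dots,\alpha_n)$ is a choice of one neuron from each branch.

**Definition 1 (Aggregation block).** For a finite multiset $X$ in $\mathbb R^p$, the tensor $A_\Theta(X)\in\mathbb R^M$ has entries
$$A_\Theta(X)_\alpha=\sum_{x\in X}\prod_{j=1}^n\sigma(a_{\alpha_j}\cdot x+b_{\alpha_j}).$$

**Definition 2 (GELU type).** Let $\Phi$ be the standard normal distribution function. An activation is of *GELU type* if $\sigma=P+Q\Phi$ for real polynomials $P,Q$ with $Q\neq0$.

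Examples are $\Phi$ itself and the GELU $t\Phi(t)$ of Hendrycks and Gimpel (2016).

### 3.2 Algebraic Independence of Neuron Outputs

We write $\operatorname{td}$ for transcendence degree. The following lemma is the only analytic property of $\Phi$ that we need, apart from $\Phi(-t)=1-\Phi(t)$.

**Lemma 1.** *Let $t_1,\dots,t_G$ be nonconstant real-analytic germs in variables $\Theta$, with $t_\gamma\ne\pm t_{\gamma'}$ for $\gamma\neq\gamma'$. Then*
$$\operatorname{td}\Big(\mathbb C\big(\Theta,t_1,\dots,t_G,\Phi(t_1),\dots,\Phi(t_G)\big)\Big/\mathbb C(\Theta)\Big)\ge G .$$

### 3.3 Injectivity at the Deep Sets Threshold

**Theorem 1.** *Let $\sigma$ be of GELU type, and let $\mathcal X\subseteq\mathbb R^p$ be semialgebraic of dimension $D\ge1$. Suppose that*
$$\max_jc_j\le2c,\qquad c\ge2^{19}p^3n^2\ell^4. \tag{1}$$
*If*
$$M\ge2ND+1,$$
*then for Lebesgue-almost every $\Theta$ the map $A_\Theta$ is injective on the multisets of at most $N$ points of $\mathcal X$.*

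One choice of $\Theta$ works for all multisets simultaneously, including those with repeated points.

The proof runs as follows. If collisions occur for a non-null set of weights, then some colliding points depend analytically on the weights. They have $\delta\le2ND$ algebraic degrees of freedom over the weights. By Lemma 1, the distinct neuron outputs can then satisfy at most $\delta$ independent polynomial equations. We show that a collision imposes more than $\delta$. The main difficulty is that pre-activations may coincide, so that one output occurs in many places. We prove that such coincidences reduce $\delta$ enough to compensate.

**Corollary 1.** *Fix $p$, take $\mathcal X=\mathbb R^p$ and $\sigma$ of GELU type, and let $N\to\infty$. There are widths with $M=(2+o(1))Np$ for which almost every $A_\Theta$ is injective and*

1. *$m=(n+o(1))(2Np)^{1/n}$, for any fixed order $n\ge2$;*
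2. *$m=O(\log^7N)$, for a suitable order $n=O(\log N)$.*

The block has $(p+1)m$ parameters, so its parameter count is polylogarithmic in the second case.

### 3.4 Aggregation and Broadcast

**Corollary 2.** *Let $A_\Theta$ be injective as in Theorem 1, and let $\mathcal X_0\subseteq\mathcal X$ be compact. Every continuous permutation-invariant $f:\mathcal X_0^N\to\mathbb R^s$ and every continuous permutation-equivariant $g:\mathcal X_0^N\to\mathbb R^{N\times s}$ can be written as*
$$f(X)=\rho(A_\Theta(X)),\qquad g(X)_k=\psi(x_k,A_\Theta(X))$$
*with $\rho$ and $\psi$ continuous.*

Thus one random aggregation block, with its output broadcast to the elements, retains everything needed by any continuous equivariant layer, including local aggregation layers.

### 3.5 Choice of Activation Function

**Theorem 2.** *Suppose that $\sum_{x\in X}\bigotimes_jg^{(j)}(x)$ is injective on multisets of $N$ points in $\mathbb R^p$, where each $g^{(j)}:\mathbb R^p\to\mathbb R^{c_j}$ is continuous.*

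1. *We have $M\ge Np$, and hence $m\ge n(Np)^{1/n}$.*
2. *If the branches are ReLU networks of any size, then $N\le n$.*
3. *If the map is $A_\Theta$ with $\sigma(t)=1/(1+t^2)$ and $\Theta$ lies outside a fixed null set, then $m\ge N/2$.*

Part 1 is the standard dimension bound and gives the optimality claim in the introduction. Part 2 extends an observation of Amir et al. (2023) for $n=1$. Part 3 shows that their hypothesis, an analytic non-polynomial activation, is insufficient for dot-product pooling.

### 3.6 Further Discussion

**Relation to deeper branches.** Suppose that the branches share an injective ReLU trunk $\mathbb R^p\to\mathbb R^{p'}$ of any depth. Its image is semialgebraic of dimension $p$. Theorem 1 therefore gives the same threshold $2Np+1$, and $p'$ enters only in (1).

**The width condition.** Some lower bound on the widths is necessary, since a block with $m<p$ is constant along a direction. At order two with $M\approx2Np$, condition (1) allows $p$ to grow as fast as $N^{1/5}/\log^2N$.

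**Scope.** The constant in (1) is large, so the theorem is asymptotic and does not certify blocks of practical size. We do not bound the size or the conditioning of the readout. The proof does not cover set-wise softmax, sigmoid or tanh.

## 4 Conclusion

For sufficiently wide GELU branches, the rank-one constraint of DuMLP-Pin leaves the injectivity guarantee of Deep Sets unchanged. The number of neurons falls to a square root at order two and to a polylogarithm at higher order. Practical constants and the softmax case remain open.

## A Theoretical Analysis

### A.1 Proof of Lemma 1

Let $\mathbb F$ be the fraction field of the ring of convergent complex power series at the base point. Let $\Omega=\Omega_{\mathbb F/\mathbb C}$ be its space of Kähler differentials. Elements of $\mathbb F$ are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent over $\mathbb F$. These differentials are algebraic, so the chain rule for $\Phi$ does not hold in $\Omega$.

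We use the following result (Rosenlicht 1976, Proposition 4).

> **(R)** If $\lambda_1,\dots,\lambda_s\in\mathbb C$ are linearly independent over $\mathbb Q$, $u_i\in\mathbb F^\times$, $v\in\mathbb F$, and $\sum_i\lambda_i\,du_i/u_i+dv=0$, then $v$ and all $u_i$ lie in $\mathbb C$.

Put $y_\gamma=\Phi(t_\gamma)$ and $e_\gamma=\Phi'(t_\gamma)$, and define
$$\eta_\gamma=\frac{de_\gamma}{e_\gamma}+t_\gamma\,dt_\gamma,\qquad \xi_\gamma=dy_\gamma-e_\gamma\,dt_\gamma-y_\gamma\eta_\gamma .$$
Both forms vanish on every coordinate derivation $\partial$. Direct calculation gives
$$d\eta_\gamma=0,\qquad d\xi_\gamma=\eta_\gamma\wedge\xi_\gamma .$$
Let $E$ be the $\mathbb C$-span of the $\eta_\gamma$, and let $V$ be the $\mathbb C$-span of $E$ and the $\xi_\gamma$.

***Step 1: a $\mathbb C$-basis of $V$ is independent over $\mathbb F$.*** By Cartan's formula, the Lie derivative along each $\partial$ annihilates $V$. Take a shortest $\mathbb F$-linear relation among basis elements, with one coefficient equal to $1$. Its Lie derivatives are shorter relations, so every $\partial$ kills every coefficient. The coefficients are then constant, a contradiction.

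***Step 2: $\dim E\ge\operatorname{td}(\mathbb C(e_1,\dots,e_G)/\mathbb C)$.*** Suppose $\sum\lambda_\gamma\eta_\gamma=0$ with $\lambda_\gamma\in\mathbb C$. Write the $\lambda_\gamma$ as integer combinations of numbers independent over $\mathbb Q$. Then (R) gives $\sum\lambda_\gamma\,de_\gamma/e_\gamma=0$. So $E$ maps onto the $\mathbb C$-span of the $de_\gamma/e_\gamma$, which proves the claim.

***Step 3: the $\xi_\gamma$ are $\mathbb C$-independent modulo $E$.*** Suppose that $\omega=\sum_{\gamma\in S}\lambda_\gamma\xi_\gamma$ lies in $E$, with all $\lambda_\gamma\in\mathbb C^\times$ and $S$ nonempty and minimal. Applying $d$ gives
$$\sum_{\gamma\in S}\lambda_\gamma\,\eta_\gamma\wedge\xi_\gamma=0 .$$
By Step 1 this holds in $\bigwedge^2_{\mathbb C}V$. Contracting with a linear functional $\varphi$ on $V$ gives $\sum\lambda_\gamma\varphi(\eta_\gamma)\xi_\gamma\in E$. By minimality, $\varphi(\eta_\gamma)$ does not depend on $\gamma\in S$. Hence these $\eta_\gamma$ all equal one form $\eta$, which is nonzero by (R). Now $\eta\wedge\omega=0$, so $\omega=\lambda\eta$ for some $\lambda\in\mathbb C$.

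Fix $\gamma_0\in S$ and write $t=t_{\gamma_0}$, $e=e_{\gamma_0}$. By (R), for $\gamma\in S$ there are constants $u_\gamma,v_\gamma$ with
$$e_\gamma=u_\gamma e,\qquad t_\gamma^2=t^2+v_\gamma .$$
The hypothesis gives $v_\gamma\ne0$ for $\gamma\ne\gamma_0$. With $h=(\lambda+\sum\lambda_\gamma y_\gamma)/e$, the equation $\omega=\lambda\eta$ becomes
$$dh=\Big(th+\sum_{\gamma\in S}\lambda_\gamma u_\gamma\frac{t}{t_\gamma}\Big)dt .$$
Thus $h$ is algebraic over $\mathbb C(t)$ and satisfies $h'-th=\sum\lambda_\gamma u_\gamma t/t_\gamma$.

Take the normalized field trace down to $\mathbb C(t)$, which commutes with $d/dt$. For $\gamma\neq\gamma_0$ the trace of $t/t_\gamma$ is zero, because $t^2+v_\gamma$ is not a square in $\mathbb C(t)$. We obtain a rational function $\bar h$ with
$$\bar h'-t\bar h=\lambda_{\gamma_0}\ne0 .$$
A finite pole of $\bar h$ would give a pole on the left. A nonzero polynomial $\bar h$ would give a left side of positive degree. Both are impossible.

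***Step 4.*** We have $\dim V=\dim E+G$. The forms in $V$ vanish on the coordinate derivations. So a basis of $V$, together with the differentials of the coordinates $\Theta$, is independent over $\mathbb F$. Therefore the field generated by all $t_\gamma,e_\gamma,y_\gamma$ has transcendence degree at least $\dim E+G$ over $\mathbb C(\Theta)$. By Step 2, omitting the $e_\gamma$ loses at most $\dim E$. ∎

### A.2 From Collisions to Polynomial Equations

Throughout A.2–A.4, assume that Theorem 1 fails. Replace $\mathcal X$ by its Zariski closure, which has the same dimension.

After common points are cancelled, a collision gives distinct points $z_1,\dots,z_K\in\mathcal X$, with $1\le K\le2N$, and nonzero integers $w_k$ such that
$$\sum_{k=1}^Kw_k\prod_{j=1}^n\sigma(t_{\alpha_jk})=0\quad\text{for all cells }\alpha,\qquad t_{ik}=a_i\cdot z_k+b_i. \tag{2}$$
Some fixed $(K,w)$ occurs for a non-null set of $\Theta$. The solutions $(\Theta,z)$ form a semianalytic set, which is a countable union of analytic manifolds (Bierstone and Milman 1988). By Sard's theorem, the projection to $\Theta$ is a submersion at some point of one of these manifolds. A local section makes $z_1,\dots,z_K$ distinct analytic germs in $\Theta$ that satisfy (2) identically.

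From now on, equalities are equalities of germs. Put
$$\mathbb L=\mathbb C(\Theta,z_1,\dots,z_K),\qquad \delta=\operatorname{td}(\mathbb L/\mathbb C(\Theta)).$$
Each $\mathbb C(z_k)$ has transcendence degree at most $D$ over $\mathbb C$, so $\delta\le KD<M$.

We call the indices $k$ *points* and the pairs $(i,k)$ *slots*. A slot is *constant* if $t_{ik}$ is constant. The other slots are divided into *classes* by equality of $t_{ik}$ up to sign. A class containing $(i,k)$ *uses* the neuron $i$ and *meets* the point $k$. A slot is *private* if it is nonconstant and alone in its class.

Let there be $G$ classes, with representatives $t_\gamma$, and put $y_\gamma=\Phi(t_\gamma)$. For a slot in class $\gamma$,
$$\sigma(t_{ik})\in\pm Q(t_{ik})\,y_\gamma+\mathbb L,\qquad Q(t_{ik})\in\mathbb L^\times .$$
For a constant slot, $\sigma(t_{ik})\in\mathbb C$. Thus (2) says that $y$ is a common zero of $M$ polynomials of degree at most $n$ in $\mathbb L[Y_1,\dots,Y_G]$. Their parts of degree $n$ are
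$$T_\alpha=\sum_kw_k\prod_jY_{\alpha_jk},$$
where $Y_{ik}=\pm Q(t_{ik})Y_\gamma$ for a slot in class $\gamma$, and $Y_{ik}=0$ for a constant slot.

A *test space* is a linear subspace of $\overline{\mathbb L}^{\,G}$ on which the $T_\alpha$ have no common zero except $0$.

**Lemma 2.** *Every test space has dimension at most $\delta$.*

**Proof.** Lemma 1 gives $\operatorname{td}(\mathbb L(y)/\mathbb L)\ge G-\delta$. So the $M$ polynomials define a nonempty variety of dimension at least $G-\delta$. Homogenize them in degree $n$ with a variable $Y_0$. The resulting cone in $\overline{\mathbb L}^{\,G+1}$ has dimension at least $G-\delta+1$, and its part in $\{Y_0=0\}$ is defined by the $T_\alpha$. A test space of dimension $h$, placed in $\{Y_0=0\}$, meets this cone only at $0$. Hence $h+(G-\delta+1)\le G+1$. ∎

We will contradict Lemma 2. Set
$$\kappa=15p\ell^2,\qquad q=\frac1{1296\,pn^2\ell^2},\qquad \beta=\frac\kappa q=19440\,p^2n^2\ell^4 .$$
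The hypotheses of Theorem 1 give
$$c\ge24p\beta,\qquad m\le2nc,\qquad \max\{K,\,m,\,2p+1\}\le M\le2^\ell . \tag{3}$$

### A.3 Coincidences among Pre-Activations

**Lemma 3.**

1. *At each point, at most $2p$ slots are constant or share a class with another slot of that point.*
2. *For $k\neq k'$, at most $2p$ slots of $k$ lie in classes that meet $k'$.*
3. *If $K'$ points have a non-private slot, then $\delta\le KD-K'/2$.*

**Proof.** Let $S$ consist of one or two points. The vectors $(z_k,1)$, $k\in S$, are linearly independent. So the $t_{ik}$ with $k\in S$ are independent linear forms in $\Theta$ with coefficients in $\mathbb C(z_S)$. This field has transcendence degree at most $p|S|$ over $\mathbb C$. Hence $\Theta$ satisfies at most $p|S|$ independent affine equations over it. In part 1, any $u$ such slots force at least $u/2$ independent equations. In part 2, they force $u$. This proves both parts.

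For part 3, suppose that a field $\mathbb L'$ between $\mathbb C(\Theta)$ and $\mathbb L$ contains $a\cdot z_k$, where $a=a_i$ or $a=a_i\pm a_{i'}$ with $i\ne i'$. We claim that
$$\operatorname{td}(\mathbb L'(z_k)/\mathbb L')\le D-1 .$$
The locus of $z_k$ over $\mathbb C$ is a geometrically irreducible variety of dimension at most $D$. If its dimension is $D$, it contains two distinct complex points. The linear form $a$ separates them, because its entries are linearly independent over $\mathbb C$. Prescribing $a\cdot z_k$ therefore lowers the dimension, as claimed.

Now adjoin the $z_k$ to $\mathbb C(\Theta)$ in a uniformly random order. The claim applies to any point with a constant slot or with two slots in one class. For a point that shares a class with another point, it applies whenever the other point comes first. Taking expectations proves part 3. ∎

**Lemma 4.** *Fix a family of disjoint sets of neurons, called colors. Join $k\ne k'$ by an edge of color $B$ if $t_{ik}=\pm t_{i'k'}$ for some $i,i'\in B$. Every nonempty set $S$ of points contains a point whose edges within $S$ have at most $\kappa$ colors.*

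**Proof.** Let $\tau=5\ell(2p+1)$. It suffices to show that every set of at least two points has a bipartition crossed by fewer than $\tau$ colors. Indeed, passing repeatedly to the smaller side reaches a single point in at most $\ell$ steps. Each of its edges crosses one of these cuts, and $\ell\tau\le\kappa$.

Suppose that $|S|\ge2$ and every bipartition of $S$ is crossed by at least $\tau$ colors. Put each color independently into one of $\tau$ bins, uniformly at random. Arrange the bins in $2p+1$ groups of $5\ell$.

For a fixed group, add the edges within $S$ one bin at a time. If there are currently $\nu\ge2$ components, each has at least $\tau$ colors on its outgoing edges. None of these colors is in an earlier bin of the group. So, conditionally on the earlier bins, each component receives an outgoing edge from the next bin with probability at least $1-(1-1/\tau)^\tau>1/2$. The expectation of $\nu-1$ is thus multiplied by at most $3/4$ at each step. The group fails to connect $S$ with probability less than $K(3/4)^{5\ell}<1/M$. Hence, for some outcome, every group connects $S$.

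Let $\Theta_I$ be the parameters of the neurons in the first $p$ groups. The edges of these groups give affine equations for $z_S$ over $\mathbb C(\Theta_I)$. In the coefficient matrix, specialize $a_i$ to the $s$-th unit vector for every neuron of group $s$. By connectivity, a kernel vector is then determined by its value at one point. Specialization cannot increase rank, so
$$\operatorname{td}\big(\mathbb C(\Theta_I,z_S)/\mathbb C(\Theta_I)\big)\le p .$$
The remaining parameters therefore satisfy at most $p$ independent linear equations over $\mathbb C(\Theta_I,z_S)$.

However, each of the other $p+1$ groups has an edge, which gives such an equation in that group's own parameters. The equation is nontrivial because $(z_k,1)\ne\pm(z_{k'},1)$. These $p+1$ equations involve disjoint variables, a contradiction. ∎

Apply Lemma 4 with single neurons as colors, removing the points of a set $U$ one at a time. Among $s\ge2$ slots with the same neuron and class, $s-1\ge s/2$ are counted when their points are removed. Hence
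$$\#\{(i,k):k\in U,\ (i,k)\text{ shares a class with some }(i,k'),\ k'\in U\setminus\{k\}\}\le2\kappa|U|. \tag{4}$$

We next treat coincidences between different neurons. *Freeze* all constant slots, and all slots whose class uses more than $3\ell$ neurons. Then, while some unfrozen point has at least $\beta$ frozen slots, freeze that point and all slots in classes that meet it. Let $U$ be the set of points left unfrozen. Each has fewer than $\beta$ frozen slots. Every unfrozen class meets only points of $U$ and uses at most $3\ell$ neurons.

A slot is *mixed* if its class is unfrozen and uses at least two neurons. Let $U_1\subseteq U$ consist of the points with fewer than $\beta$ mixed slots.

**Lemma 5.** $\ \delta\le p\,(|U_1|+8q|U|)$.

**Proof.** The constant slots and the equalities within classes form an affine system for $z$ over $\mathbb C(\Theta)$. Its homogeneous part, in unknown vectors $\zeta_k$, says that $a_i\cdot\zeta_k$ vanishes on constant slots and agrees, with prescribed signs, within each class. So $\delta$ is at most the dimension of this kernel after any specialization of the $a_i$.

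For each point outside $U_1$, designate $\beta$ slots. For a frozen point, choose slots that caused it to freeze. For a point of $U\setminus U_1$, choose mixed slots, and give each a *partner*: a different neuron used by its class.

Form a set $I$ by including each neuron independently with probability $q$. With positive probability the following three events all hold.

- No class using more than $3\ell$ neurons has all its neurons in $I$. The failure probability is at most $Km2^{-3\ell}\le1/M$.
- Every point outside $U_1$ has at least $\kappa/2$ designated slots with neuron in $I$. By Chernoff's bound, the failure probability is at most $Ke^{-\kappa/8}\le1/M$.
- At most $8q|U|$ points of $U\setminus U_1$ are *exceptional*, meaning that at least $\kappa/4$ of their designated slots have both neuron and partner in $I$. The expected number of such slots at a point is $q\kappa$, so a point is exceptional with probability at most $4q$. By Markov's inequality, the failure probability is at most $1/2$.

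Set $a_i=0$ for $i\notin I$, and choose the other $a_i$ so that any $p$ of them are independent. Let $\zeta$ be a kernel vector. Then $a_i\cdot\zeta_k$ vanishes on every class that uses a neuron outside $I$.

By induction along the freezing process, every frozen point satisfies at least $\kappa/2\ge p$ equations $a_i\cdot\zeta_k=0$ with $i\in I$, so $\zeta_k=0$. Every non-exceptional point of $U\setminus U_1$ satisfies at least $\kappa/4\ge p$ such equations. Thus $\zeta$ is supported on a fixed set of at most $|U_1|+8q|U|$ points. ∎

### A.4 Proof of Theorem 1

We first build test spaces from private slots.

**Lemma 6.** *If $g\ge1$ points each have at most $\varepsilon c$ non-private slots, where $0\le\varepsilon<1$, then there is a test space of dimension at least $(1-\varepsilon)\min\{gc/n,M\}$.*

**Proof.** Number the neurons in each branch, so that the cells form the grid $\prod_j\{1,\dots,c_j\}$. Partition it into maximal diagonals in direction $(1,\dots,1)$. Each diagonal starts at a cell with a coordinate equal to $1$, so their number $\Delta$ is at most $nM/c$.

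Call a cell $\alpha$ *usable* for $k$ if all slots $(\alpha_j,k)$ are private. Each of the $g$ points has at least $(1-\varepsilon)M$ usable cells. Take a uniformly random matching of size $\min\{g,\Delta\}$ between these points and the diagonals. Let $C_k$ be the set of usable cells on the diagonal matched to $k$, and let it be empty if $k$ is unmatched. For some matching,
$$\sum_k|C_k|\ge\min\{g,\Delta\}\frac{(1-\varepsilon)M}{\Delta}\ge(1-\varepsilon)\min\{gc/n,M\}.$$

For each $\alpha\in C_k$, set the class variables of the $n$ slots $(\alpha_j,k)$ equal to a free coordinate $x_\alpha$. Set all other variables to zero. Distinct cells of a diagonal share no neuron, and the slots are private. So this defines a subspace of dimension $\sum_k|C_k|$.

Let $x\neq0$, and let $\alpha\in C_k$ be the lexicographically first cell with $x_\alpha\ne0$. The term of $k$ in $T_\alpha$ is nonzero. Another point $k'$ can contribute to $T_\alpha$ only if the first cell $\alpha'\in C_{k'}$ with $x_{\alpha'}\ne0$ is coordinatewise at most $\alpha$. Since $\alpha'\neq\alpha$, this contradicts the choice of $\alpha$. Hence $T_\alpha\ne0$. ∎

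We now contradict Lemma 2 in each of three cases.

***Case 1: $U=\varnothing$.*** Lemma 5 gives $\delta=0$. Apply Lemma 4 to all points, with the $c$ disjoint cells $(s,\dots,s)$ as colors. Since $c>\kappa+2p$, Lemmas 4 and 3(1) give a point $k$ and one such cell $\alpha$ in which $k$ has neither an edge nor a constant slot. The term of $k$ in $T_\alpha$ is a nonzero monomial, and its variables occur in no other term. So $T_\alpha\ne0$, and there is a test space of dimension $1$.

***Case 2: $U\ne\varnothing$ and $|U_1|\le q|U|$.*** Lemma 5 gives $\delta\le9pq|U|$.

Call an unfrozen class *simple* if its slots have distinct neurons and distinct points. A simple class has at most $3\ell$ slots. By (4) and Lemma 3(1), at most $3\kappa|U|$ unfrozen slots share their neuron or their point with another slot of their class. A non-simple unfrozen class has at least two such slots and at most $3\ell$ others. Hence the number of slots of $U$ outside simple classes is at most
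$$(\beta+9\kappa\ell)|U|\le2\beta|U| .$$

We choose $\delta+1$ pairs $(k,\alpha)$ with distinct cells and with the following properties:

- the $n$ slots $(\alpha_j,k)$ of a pair lie in simple classes;
- no point other than $k$ is met by two of these $n$ classes;
- no point is met by classes of two different pairs.

Suppose that $h\le\delta$ pairs have been chosen. Their classes meet at most $3\ell nh$ points. Forbid every slot of $U$ that is outside a simple class, or whose class meets one of these points. By (3) and the value of $q$, the number of forbidden slots is at most
$$2\beta|U|+3\ell nh\cdot m\cdot3\ell\le\big(2\beta+162\,pqn^2\ell^2c\big)|U|\le\frac c4|U| .$$
So some $k\in U$ has at most $c/4$ forbidden slots in total.

Choose $\alpha_1,\dots,\alpha_n$ successively among its other slots. By Lemma 3(2), the second property excludes at most $6pn\ell$ further slots at each step. The number of admissible cells is therefore at least
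$$M\Big(1-\frac14-\frac{6pn^2\ell}{c}\Big)\ge\frac M2>9pq|U|\ge h .$$
One of them is new, so the construction continues.

For the $\nu$-th pair, set its $n$ class variables equal to a free coordinate $x_\nu$. Set all other variables to zero. An unchosen point has at most one nonzero slot, so it contributes to no $T_\alpha$, because $n\ge2$. A chosen point contributes only to its own cell. At the $\nu$-th cell, $T_\alpha$ is thus a nonzero multiple of $x_\nu^n$. This gives a test space of dimension $\delta+1$.

***Case 3: $|U_1|>q|U|$.*** Lemma 5 gives $\delta\le9p|U_1|$.

A non-private slot at a point of $U_1$ is frozen, mixed, or counted in (4). Each such point has fewer than $2\beta$ slots of the first two kinds. The total number of the third kind is at most $2\kappa|U|<2\beta|U_1|$. So there are $g\ge|U_1|/2>0$ points with at most $6\beta$ non-private slots each.

Apply Lemma 6 with $\varepsilon=6\beta/c$, which is at most $1/(4p)\le1/(4D)$ by (3). We have
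$$(1-\varepsilon)\frac{gc}{n}>18pg\ge\delta .$$
Lemma 2 therefore forces
$$\delta\ge(1-\varepsilon)M>(1-\varepsilon)KD .$$
By Lemma 3(3), $K'<2\varepsilon KD\le K/2$. Thus more than $K/2$ points have only private slots. Apply Lemma 6 to these points with $\varepsilon=0$. It gives a test space of dimension at least
$$\min\Big\{\frac{Kc}{2n},\,M\Big\}>KD\ge\delta .$$

All three cases contradict Lemma 2, which proves Theorem 1. ∎

### A.5 Remaining Proofs

**Proof of Corollary 1.** Put $T=2Np+1$ and $c_0=\lfloor T^{1/n}\rfloor$. Start with all widths equal to $c_0$, and raise them to $c_0+1$ one at a time until $M\ge T$. Then $M\le(1+1/c_0)T$. For fixed $n$, condition (1) holds for large $N$, which gives part 1.

For part 2, take
$$W=2^{19}p^3\lceil\log_22T\rceil^6,\qquad n=\lfloor\log T/\log W\rfloor .$$
Then $W\le c_0\le W^{1+1/n}=(1+o(1))W$. Both $n$ and $\ell$ are at most $\lceil\log_22T\rceil$, so (1) holds. Finally, $m\le n(c_0+1)=O(\log^7N)$. ∎

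**Proof of Corollary 2.** The map $A_\Theta$ is continuous and injective on the compact quotient $\mathcal X_0^N/S_N$, so it is an embedding. Thus $f$ is a continuous function on its image, and Tietze's theorem gives $\rho$.

Likewise, $X\mapsto(x_1,A_\Theta(X))$ embeds the quotient by the permutations that fix the first index. The row $g(X)_1$ is invariant under these permutations, which gives $\psi$. Equivariance gives the formula for the other rows. ∎

**Proof of Theorem 2.** By invariance of domain, a nonempty open subset of $\mathbb R^u$ admits no continuous injection into $\mathbb R^v$ when $v<u$.

For part 1, let the $N$ points range over disjoint balls. This gives $M\ge Np$, and the bound on $m$ follows from the inequality of arithmetic and geometric means.

For part 2, choose a segment on which every branch is affine. There the element features are polynomials of degree at most $n$ in one variable. The pooled tensor depends only on $n$ power sums. Letting the points range over disjoint intervals gives $N\le n$.

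For part 3, restrict to the first coordinate axis. Each neuron is the reciprocal of a quadratic. For almost every $\Theta$, the $2m$ roots of these quadratics are distinct. By partial fractions, all $M$ element features lie in a real vector space of dimension $2m$. The pooled tensor is therefore determined by $2m$ continuous sums, so $N\le2m$. ∎
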